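# Epistemic Uncertainty Can Stall Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic uncertainty is usually measured by a mutual information and described as the uncertainty that more data removes. Young (2026) separated the two with a problem in which the measure is the same positive constant at every sample size. We determine every way in which the measure can depend on the sample size. In any model with a likelihood, the first observation may remove any amount, and a run of further observations may remove nothing. If that run ends, the $n$-th observation removes at least $c^n$ from then on, for some $c>0$. Conversely, every nonnegative sequence of this form occurs exactly, with two covariate values. Young's theorem is the constant case. We also classify the curves that occur when the query is drawn from the training distribution. With $K$ training labels, the worst-case distance from a monotone sequence to an attainable curve is $\Theta(1/K)$. Finally, the conflict with reducibility extends to every measure computed from second-order predictions at bounded sample sizes.

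## 1 Introduction

The usual account of epistemic uncertainty makes a claim about a curve: plotted against the size of the training set, it should fall to zero (Kendall and Gal, 2017; Hüllermeier and Waegeman, 2021). The quantity plotted is typically $\mathrm{EU}(n)=I(J;Y_\star\mid D_n)$, the information that the latent $J$ still holds about the target after $n$ observations (Depeweg et al., 2018).

The non-partition theorem of Young (2026) refutes the claim. It gives a problem with no aleatoric uncertainty in which $\mathrm{EU}(n)=\log 2$ for all $n$, although one label at the query removes everything. This exhibits one curve. We find all of them.

The answer is more restrictive than monotonicity. Let the target be the sum modulo two of two fair bits, and let each observation display one of the bits, chosen at random, with its index. In units of $\log2$ the curve is $1,1,\frac12,\frac14,\frac18,\dots$. The curve $1,\frac12,\frac12,\frac14,\frac18,\dots$ also occurs. But no model with a likelihood has a curve beginning $1,1,\frac12,\frac12$.

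The reason is exchangeability. If observation $n+1$ never changes the prediction, then the first $n$ observations can be replaced one at a time by fresh ones without changing it. The prediction is therefore a function of the latent that $n$ observations recover without error. In a model with a likelihood, one observation already recovers any such function. A quantitative form of this argument gives the only other restriction.

**Contributions.**

1. **A classification theorem** (Section 4). Theorem 1 gives a necessary and sufficient condition for a sequence to be an epistemic curve. It contains the non-partition theorem, determines which floors are compatible with a finite part of a curve, and leads to exact exchange rates for finite latents.
2. **Inconsistency for every measure** (Section 4). Young's inconsistency theorem concerns mutual information. Theorem 2 shows that no measure based on second-order predictions at bounded sample sizes estimates the reducible part better, in the worst case, than a constant does.
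3. **A classification under perfect overlap** (Section 5). Theorem 3 lists all curves for in-distribution queries. Equivalently, it lists all finite sequences $I(J;D_n)$ arising from conditionally i.i.d. data.
4. **The cost of a finite label set** (Section 6). With $K$ training labels and a binary target, every monotone curve can be matched to within $7/K$, and some cannot be matched to within $1/(10K)$ (Theorem 4).

Monotonicity, positive floors under non-identifiability, and the vanishing of the floor in distribution are known. What is new is the additional restriction on the curve and the proof that no other restriction exists.

## 2 Related Work

**Measure and reducibility.** The closest work is Young (2026), whose framework and two-point covariate space we use. Bickford Smith et al. (2025) argue that reducibility depends on the data-generating process and that mutual information can estimate it poorly. Persistent posterior uncertainty is classical in non-identified models (Poirier, 1998) and has recently been studied by Rügamer (2026) and Wang and Peterson (2026). Christensen et al. (2026) study which pairs of aleatoric and epistemic values finite ensembles can produce. We know of no earlier classification of the dependence on sample size.

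**Learning curves.** The curve $\mathrm{EU}(n)$ is the log-loss minimum excess risk of Xu and Raginsky (2022). Reeves and Pfister (2019) study the differences of $I(J;D_n)$ and relate second differences to posterior covariances, an idea we use in Theorem 3. Learning can be arbitrarily slow (Devroye et al., 1996), and nontrivial classes cannot be learned faster than exponentially (Bousquet et al., 2021). The posterior entropy of a finite parameter decays at the Chernoff rate (Kanaya and Han, 1995; Rameshwar and Weinberger, 2024). These rate results concern the remaining risk. Our lower bound concerns each separate decrement, and our converse prescribes every term of the curve.

**Tools from secret sharing.** Arbitrary monotone behavior over subsets of *differently distributed* observations is known for Bayes error orderings, relative entropy and secret sharing (Cover and Van Campenhout, 1977; Ibinson et al., 2007; Farràs et al., 2017). Theorem 1 shows how much of that freedom survives when one experiment is repeated. Our building blocks are additive sharing (Ito et al., 1987), random polynomials (Shamir, 1979) and random linear schemes (Chen et al., 2007). Lemma 3 uses the two-point method of Le Cam (1973). Proposition 1 is a weighted form of the collision argument of Kilian and Nisan (see Cascudo et al., 2013).

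## 3 Setup

### 3.1 Predictive problems and their curves

All spaces are standard Borel and logarithms are natural. Conditional entropies and informations are averaged over the conditioning variables.

**Definition 1 (Predictive problem, after Young).** A latent $J$ has prior $\Pi$. Covariates $X_i$ are i.i.d. from $\rho$ and independent of $J$. Given $J$ and the covariates, the labels $Y_i\sim p(\cdot\mid X_i,J)$ and the target $Y_\star\sim p(\cdot\mid x_\star,J)$ are independent. Write $Z_i=(X_i,Y_i)$ and $D_n=(Z_1,\dots,Z_n)$, and let $P_j$ be the law of $Z_1$ given $J=j$. The problem is *dominated* if the $P_j$ have jointly measurable densities $f_j$ with respect to one $\sigma$-finite measure $\nu$.

Domination says that there is a likelihood. It holds, for example, if the labels are countable or have Lebesgue densities.

We assume $\mathrm{EU}(0)<\infty$. The chain rule gives

$$
\mathrm{EU}(n)=I(J;Y_\star)-I(D_n;Y_\star),\qquad \mathrm{EU}(n-1)-\mathrm{EU}(n)=I(Y_\star;Z_n\mid D_{n-1}). \tag{1}
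$$

So the curve is nonincreasing. Its limit $\mathrm{EU}_\infty$, the *floor*, is Young's uncertainty irreducible by further draws from $\rho$. For a finite-valued target, $H(Y_\star\mid D_n)=\mathrm{AU}+\mathrm{EU}(n)$, where $\mathrm{AU}=H(Y_\star\mid J)$ is the aleatoric term.

**Definition 2 (Admissible sequence).** For nonnegative reals $e(0),e(1),\dots$, put $d_n=e(n-1)-e(n)$. The sequence is *admissible* if $d_1\ge0$ and there are an *onset* $\tau\in\{2,3,\dots,\infty\}$ and a constant $c\in(0,1)$ such that

$$
d_n=0\quad(2\le n<\tau),\qquad d_n\ge c^n\quad(n\ge\tau).
$$

When a problem is given, $d_n$ denotes the decrements of its curve.

### 3.2 Constructions

**Definition 3 (Split secret).** Let $S$ take values in $\mathbb Z_L$, and fix $t,r\ge1$. Given $S$, draw $r$ independent rows, each uniform among the $t$-tuples in $\mathbb Z_L$ with sum $S$. An observation chooses a uniform column independently for each row, and displays these columns and the entries in them. Let $R_{t,r}$ be the first time at which every entry of some row has been displayed.

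Any $t-1$ entries of a row are uniform, whatever the value of $S$. Hence, given the columns, $n$ observations determine $S$ if $R_{t,r}\le n$ and are independent of $S$ otherwise.

**Definition 4 (Random polynomial).** Fix $m\ge t\ge2$ and a prime power $q\ge m$. The latent is a uniform polynomial $g$ of degree less than $t$ over $\mathbb F_q$. The covariate $X$ is uniform on an $m$-element subset of $\mathbb F_q$, and the label is $g(X)$. With $V_n$ the number of distinct covariates among the first $n$, put

$$
G_{t,m}(n)=\mathbb E\big[(1-V_n/m)\,\mathbf 1\{V_n<t\}\big].
$$

The values of $g$ at $t$ distinct points are independent and uniform, and they determine $g$. Therefore $H(Y_{n+1}\mid X_{n+1},D_n)=G_{t,m}(n)\log q$.

Both constructions can place almost all of their decrease at time $t$. Call a probability vector $\kappa$ on $\{1,2,\dots\}$ *$(t,\gamma)$-sharp* if $\kappa(n)\le\gamma^n$ for every $n\ne t$.

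**Lemma 1.** *Fix $t\ge2$ and $\gamma\in(0,1)$. For large $r$, the law of $R_{t,r}$ is $(t,\gamma)$-sharp. For large $m$, so is $n\mapsto G_{t,m}(n-1)-G_{t,m}(n)$.*

*Proof.* Always $R_{t,r}\ge t$. A block of $t$ observations displays all of a given row with probability $t!/t^t$. For $n>t$ we have $\lfloor(n-1)/t\rfloor\ge n/(2t)$, so

$$
\mathbb P(R_{t,r}\ge n)\le(1-t!/t^t)^{rn/(2t)}.
$$

This proves the first claim.

The sequence $G_{t,m}$ decreases from $1$ to $0$, so its decrements $\kappa(n)$ form a probability vector. For $n<t$ we have $G_{t,m}(n)=(1-1/m)^n$, and hence $\kappa(n)\le1/m$. For $n>t$ we have $\kappa(n)\le\mathbb P(V_{n-1}<t)$. On this event, at least $n-t$ draws repeat an earlier value while fewer than $t$ values have been seen. Given the past, each draw does so with probability at most $t/m$. A union bound over positions and the inequality $n-t\ge n/(t+1)$ give

$$
\kappa(n)\le2^n(t/m)^{n-t}\le\big(2(t/m)^{1/(t+1)}\big)^n.\qquad\square
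$$

## 4 The Epistemic Curves Are the Admissible Sequences

**Theorem 1 (Classification).**

*(i) The curve of every dominated problem is admissible.*

*(ii) Let $e$ be admissible, let $u\ge0$, and let $L$ be an integer with $u+e(0)\le\log L$. There is a problem with covariates $\{0,1\}$, $\rho=\delta_0$, $x_\star=1$, countable latent and labels, and an $L$-valued target, such that*

$$
\mathrm{AU}=u,\qquad \mathrm{EU}(n)=e(n)\quad\text{for all }n\ge0.
$$

*If $u=0$, one label at $x_\star$ removes all of the uncertainty.*

The condition $u+e(0)\le\log L$ is necessary, since its left side is $H(Y_\star)$. The case $L=2$, $u=0$, $e\equiv\log2$ gives the three conclusions of Young's Theorem 1.

The proof uses three lemmas. The first converts approximate steps into an exact curve.

**Lemma 2 (Exact mixing).** *Let $\tau\ge1$ be finite, and let $(d_n)_{n\ge\tau}$ be summable with $d_n\ge c^n$, where $c\in(0,1)$. There are $\gamma_t\in(0,1)$ with the following property. If $\kappa_t$ is $(t,\gamma_t)$-sharp for every $t\ge\tau$, then some weights $a_t>0$ satisfy*

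$$
\sum_{t\ge\tau}a_t\kappa_t(n)=d_n\qquad\text{for all }n\ge\tau.
$$

*Proof.* Let $B=\max(1,\sup_nd_n)$, $\epsilon_t=2^{-t}/(8B)$ and $\gamma_t=c\epsilon_t$. For $n\ne t$ with $n\ge\tau$, we have $\kappa_t(n)\le\epsilon_td_n$. Also $\gamma_t\le1/16$. Consequently

$$
\sum_{t\ne n}d_t\kappa_t(n)\le d_n/8,\qquad \kappa_n(n)\ge1/2.
$$

The set $\{a:0\le a_n\le2d_n\text{ for all }n\ge\tau\}$ is complete in the metric $\sup_n|a_n-a'_n|/d_n$. On this set define

$$
\Psi(a)_n=\frac{d_n-\sum_{t\ne n}a_t\kappa_t(n)}{\kappa_n(n)}.
$$

The two bounds show that $\frac34d_n\le\Psi(a)_n\le2d_n$ and that $\Psi$ is Lipschitz with constant $1/4$. Its fixed point gives the weights. $\square$

For the next two lemmas fix a dominated problem, and let $J'$ be an independent copy of $J$. Define the overlap

$$
\alpha_n(j,j')=\int\min(f_j^{\otimes n},f_{j'}^{\otimes n})\,d\nu^{\otimes n}.
$$

A minimum of products is at least the product of the minima, so $\alpha_n\ge\alpha_1^n$.

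**Lemma 3 (Two-point bound).** *Let $w$ be a bounded measurable function of the latent, with values in $\ell^2$.*

*(a) Every estimator $\psi$ satisfies $\mathbb E\|\psi(D_n)-w(J)\|^2\ge\frac14\mathbb E\big[\alpha_n(J,J')\|w(J)-w(J')\|^2\big]$.*

*(b) If $w(J)$ is not almost surely a function of $Z_1$, then for some $s>0$,*

$$
b:=\mathbb E\big[\mathbf 1\{\alpha_1(J,J')\ge s\}\,\|w(J)-w(J')\|^2\big]>0.
$$

*In that case every estimator has mean squared error at least $bs^n/4$.*

*Proof.* (a) Add the risks at $j$ and $j'$, and bound both densities below by their minimum. Use $\|\psi-w(j)\|^2+\|\psi-w(j')\|^2\ge\frac12\|w(j)-w(j')\|^2$ and average over $\Pi\otimes\Pi$.

(b) Let $\bar f=\int f_j\,d\Pi(j)$. A variance is half the mean squared distance between two independent copies, so Bayes' formula gives

$$
\mathbb E\big\|w(J)-\mathbb E[w(J)\mid Z_1]\big\|^2=\frac12\,\mathbb E\int_{\bar f>0}\|w(J)-w(J')\|^2\,\frac{f_Jf_{J'}}{\bar f}\,d\nu.
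$$

The left side is positive, and the integral vanishes when $\alpha_1(J,J')=0$. So with positive probability both $\alpha_1(J,J')>0$ and $w(J)\ne w(J')$. This gives $s$, and the last claim follows from (a). $\square$

Let $B_1,B_2,\dots$ enumerate an algebra generating the $\sigma$-field of the target, and put

$$
M_n=\big(2^{-k}\,\mathbb P(Y_\star\in B_k\mid D_n)\big)_{k\ge1}\in\ell^2,\qquad w_n(J)=\mathbb E[M_n\mid J].
$$

The bounded martingale $M_n$ determines the predictive law. By (1), $d_n=0$ if and only if $M_n=M_{n-1}$ almost surely.

**Lemma 4 (Value of one more observation).** *For $n\ge1$,*

$$
n\,d_{n+1}\ \ge\ \mathbb E\|M_n-w_n(J)\|^2\ \ge\ \tfrac14\,\mathbb E\big[\alpha_n(J,J')\,\|w_n(J)-w_n(J')\|^2\big]. \tag{2}
$$

*Proof.* Put $v=\mathbb E\|M_{n+1}-M_n\|^2$. By (1), $d_{n+1}$ is the expected relative entropy between consecutive predictive laws. Their total variation distance is at least $\|M_{n+1}-M_n\|$. Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ therefore gives $d_{n+1}\ge2v$.

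By Bayes' formula, $M_n$ is a symmetric function of $Z_1,\dots,Z_n$. Let $M'_n$ be the same function of $Z_2,\dots,Z_{n+1}$. Exchangeability gives $\mathbb E\|M_{n+1}-M'_n\|^2=v$, so $\mathbb E\|M_n-M'_n\|^2\le4v$.

The inequality of Efron and Stein (1981) states that a symmetric square-integrable function $F$ of i.i.d. variables satisfies

$$
\operatorname{Var}F(Z_1,\dots,Z_n)\le\tfrac n2\,\mathbb E\big(F(Z_1,\dots,Z_n)-F(Z_2,\dots,Z_{n+1})\big)^2.
$$

Apply it to each coordinate of $M_n$, conditionally on $J$. Summing and averaging gives $\mathbb E\|M_n-w_n(J)\|^2\le2nv\le nd_{n+1}$. The second inequality in (2) is Lemma 3(a). $\square$

*Proof of Theorem 1.* (i) Suppose that $d_{n+1}=0$ for some $n\ge1$. By (2), $M_n$ estimates $w_n(J)$ without error. By Lemma 3(b), $M_n=w_n(J)$ is then a function of $Z_1$. Thus $M_k=\mathbb E[M_n\mid D_k]=M_n$ for $1\le k\le n$, and $d_2=\dots=d_{n+1}=0$. It follows that there is $\tau\in\{2,\dots,\infty\}$ with $d_n=0$ for $2\le n<\tau$ and $d_n>0$ for $n\ge\tau$.

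It remains to prove the exponential bound when $\tau<\infty$. The martingale $M_n$ converges in $L^2$ to a limit $M_\infty$. Hence $w_n(J)$ converges in $L^2$ to $w(J):=\mathbb E[M_\infty\mid J]$. Since $\sum d_n<\infty$, we have $nd_{n+1}\to0$ along a subsequence, and (2) yields $M_\infty=w(J)$.

If $M_\infty$ were a function of $Z_1$, all $M_n$ with $n\ge1$ would coincide, contrary to $\tau<\infty$. So Lemma 3(b) supplies $s,b>0$ for $w$. By $L^2$ convergence, the expectation defining $b$ is at least $b/2$ when $w$ is replaced by $w_n$ with $n$ large. Then (2) gives

$$
d_{n+1}\ge\frac{b\,s^n}{8n}\qquad\text{for all large }n.
$$

The finitely many other decrements with index at least $\tau$ are positive, so a small enough $c$ works for all of them.

(ii) Choose a law $p$ on $\mathbb Z_L$ with entropy $u+e(0)$. Draw $S\sim p$, and given $S$ draw $Y_\star$ from $(1-\lambda)p+\lambda\delta_S$. Then $Y_\star\sim p$. As $\lambda$ goes from $0$ to $1$, $H(Y_\star\mid S)$ moves continuously from $H(p)$ to $0$. Fix $\lambda$ with $H(Y_\star\mid S)=u$, taking $\lambda=1$ if $u=0$. If $e(0)=0$, constant training labels finish the proof, so assume $e(0)>0$.

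If $\tau<\infty$, take $\gamma_t$ from Lemma 2. For $t\ge\tau$, choose $r_t$ by Lemma 1 so that the law $\kappa_t$ of $R_{t,r_t}$ is $(t,\gamma_t)$-sharp, and let $a_t$ be the resulting weights. Each $\kappa_t$ is supported on $\{n\ge\tau\}$, so $\sum_{t\ge\tau}a_t=\sum_{n\ge\tau}d_n$.

For any $\tau$, put $a_1=d_1$, $r_1=1$, $a_t=0$ for $2\le t<\tau$, and $a_\infty=\lim e(n)$. The weights sum to $e(0)$. Draw $T$ independently of $S$, with $\mathbb P(T=t)=a_t/e(0)$. If $T$ is finite, split $S$ as in Definition 3 with parameters $(T,r_T)$. The latent consists of $S$, $T$ and the rows. A label at covariate $0$ consists of $T$ and, when $T$ is finite, one observation of the split secret.

Let $R=R_{T,r_T}$, with $R=\infty$ if $T=\infty$. By construction, $\mathbb P(R=n)=d_n/e(0)$ for every $n\ge1$. For $n\ge1$ the data show $T$ and the columns, which are jointly independent of $S$. Given these, the data determine $S$ if $R\le n$ and are independent of $S$ otherwise. Therefore

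$$
H(Y_\star\mid D_n)=u+e(0)\,\mathbb P(R>n)=u+e(n).
$$

This also holds at $n=0$. Since $\mathrm{AU}=u$, the curve is $e$. If $u=0$, every label at $x_\star$ equals $S$. $\square$

The theorem says exactly what a finite part of a curve reveals about its floor.

**Corollary 1 (Compatible floors).** *Let $e(0),\dots,e(N)$, with $N\ge1$, begin the curve of a dominated problem. The floors of the dominated problems sharing these values form the interval $[0,e(N)]$ if $e(1)=e(N)$, and the interval $[0,e(N))$ otherwise. In particular, a curve that reaches its floor does so by $n=1$.*

*Proof.* For $0\le\phi<e(N)$, the continuation $e(N+k)=\phi+2^{-k}(e(N)-\phi)$ is admissible. The constant continuation is admissible exactly when $e(1)=e(N)$. Apply Theorem 1. $\square$

For finite latents, inequality (2) has the right exponent. Write $C(j,j')=-\log\inf_{0<\lambda<1}\int f_j^\lambda f_{j'}^{1-\lambda}\,d\nu$ for the Chernoff information.

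**Corollary 2 (Exchange rates).** *Let the latent and the target be finite-valued, let the prior have full support, and suppose $\tau<\infty$. Let $w(J)=M_\infty$ be the limiting prediction, and put $C=\min\{C(j,j'):w(j)\ne w(j')\}$. Then $0<C<\infty$, and both $d_n$ and $\mathrm{EU}(n)-\mathrm{EU}_\infty$ are $\exp(-nC+o(n))$.*

The proof is in Appendix A. The corollary extends the Kanaya–Han exponent to positive floors and to single observations. For Young's noisy probes, $C=-\log\big(2\sqrt{\varepsilon(1-\varepsilon)}\big)$, the exponent of the upper bound in Young's Theorem 2.

One might hope to restore agreement with reducibility by changing the measure. Let $Q_n^x$ be the second-order prediction at $x$, meaning the posterior law of $p(\cdot\mid x,J)$ given $D_n$. A real functional $\Phi$ of predictive problems has *horizon $N$* if it depends only on the joint law of $D_N$ and all $Q_n^x$ with $n\le N$. This covers expected mutual information, variance-based and distance-based measures, and every extrapolation of their curves from sample sizes up to $N$.

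**Theorem 2 (Inconsistency for every measure).** *For each $N$ there are two problems with covariates $\{0,1\}$, binary labels, $\mathrm{AU}=0$ and $\mathrm{EU}(0)=\log2$, on which all functionals of horizon $N$ agree. Their floors are $\log2$ and $0$. Hence each such $\Phi$ satisfies*

$$
\big|\Phi-(\mathrm{EU}(0)-\mathrm{EU}_\infty)\big|\ge\tfrac12\log2
$$

*on one of them. For binary targets, the constant $\frac12\log2$ never does worse.*

*Proof.* We use the standard parity form of moment matching. Take $\rho=\delta_0$ and $x_\star=1$. The latent consists of independent fair bits $\xi_0,\dots,\xi_N$ and a bit $S$. A label at $0$ is one of the $\xi_i$, chosen uniformly, without its index. A label at $1$ is $S$. In the first problem $S$ is an independent fair bit. In the second, $S=\sum_i\xi_i\bmod2$.

The joint law of $\xi$ and the data is the same in both problems, so the $Q_n^0$ are the same functions of the data. Whichever indices are chosen, $N$ observations leave a bit unread. Thus $S$ is fair and independent of $D_N$ in both problems, and the $Q_n^1$ agree for $n\le N$.

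In the first problem $S$ is independent of all the data. In the second, the limiting label frequency gives $\sum_i\xi_i/(N+1)$ and hence $S$. The reducible parts are therefore $0$ and $\log2$, the endpoints of the possible range. $\square$

**Remark 1 (The hypotheses).** Domination cannot be dropped from Theorem 1(i). With countably many rows in Definition 3, $R_{t,\infty}=t$ almost surely. Taking $a_t=d_t$ in the proof of (ii) then realizes every nonincreasing nonnegative sequence. Conditional independence also matters. In Young's Gaussian-process example the curve increases, but there $J$ is only a kernel index and the labels remain dependent given $J$. That example lies outside Definition 1.

## 5 Curves Under Perfect Overlap

Now draw the query from the training distribution. For a fresh observation $Z_0=(X_0,Y_0)$, put

$$
\mathrm{EU}^\rho(n)=I(J;Y_0\mid X_0,D_n)=I(J;Z_0\mid D_n).
$$

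Since $I(J;D_n)=\sum_{k<n}\mathrm{EU}^\rho(k)$, the next theorem also classifies how the total information about a parameter can grow. It does not assume domination.

**Theorem 3 (In-distribution classification).** *A sequence $e$ of nonnegative reals equals $\mathrm{EU}^\rho$ for some problem if and only if one of the following holds:*

*(a) $e(n)=0$ for all $n\ge1$;*

*(b) $e(n)\to0$, and there is $c>0$ with $d_n\ge c^n$ for all $n\ge1$.*

*Every such sequence occurs with countable, noiseless labels.*

*Proof. Necessity.* Since $I(J;Z_0)<\infty$, the joint law of $(J,Z_0)$ has a density with respect to the product of its marginals. So the problem is dominated after a null set of latents is discarded.

By the strong law on a countable generating algebra, the infinite sample $D_\infty$ determines $P_J$. Mutual information is continuous along increasing $\sigma$-fields (Pinsker, 1964). Hence

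$$
I(D_n;Z_0)\uparrow I(D_\infty;Z_0)=I(P_J;Z_0)=I(J;Z_0),
$$

and $e(n)=I(J;Z_0)-I(D_n;Z_0)$ decreases to zero.

If $Z_1$ determines $P_J$, then (a) holds. Otherwise there is a set $B$ in the algebra for which $W=P_J(B)$ is not a function of $Z_1$. By Lemma 3(b), $\mathbb E\operatorname{Var}(W\mid D_n)\ge bs^n/4$ for all $n\ge0$, with $b,s>0$.

Given $D_n$, the event $\{Z_0\in B,\ Z_{n+1}\in B\}$ has probability $\mathbb E[W^2\mid D_n]$. Under the product of the conditional marginals it has probability $\mathbb E[W\mid D_n]^2$. The inequalities of Pinsker and Jensen give

$$
d_{n+1}=I(Z_0;Z_{n+1}\mid D_n)\ge2\,\mathbb E\big[\operatorname{Var}(W\mid D_n)^2\big]\ge b^2s^{2n}/8.
$$

This proves (b).

*Sufficiency.* In case (a), let every label equal a finite-valued latent of entropy $e(0)$.

In case (b), apply Lemma 2 with $\tau=1$ and $\kappa_1=\delta_1$. For $t\ge2$ let $\kappa_t$ be the decrements of $G_{t,m_t}$, with $m_t$ chosen by Lemma 1. Summing the resulting identities over all indices greater than $n$ gives

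$$
e(n)=a_1\mathbf 1\{n=0\}+\sum_{t\ge2}a_tG_{t,m_t}(n),\qquad a_t>0. \tag{3}
$$

For $t\ge2$ choose prime powers $q_t\ge m_t$ so large that $\pi_t:=a_t/\log q_t\le\epsilon2^{-t}$. Put $\pi_1=1-\sum_{t\ge2}\pi_t$ and let $T\sim\pi$. As $\epsilon\to0$ we have $H(T)\to0$, so we may assume $H(T)\le a_1$. Let $A$ be an independent finite-valued variable of entropy $a_1-H(T)$.

The covariate is a sequence $(X^{(t)})_{t\ge2}$ of independent coordinates, with $X^{(t)}$ uniform on $m_t$ points of $\mathbb F_{q_t}$. Given $T\ge2$, draw $g$ as in Definition 4 with parameters $(T,m_T,q_T)$. The latent is $(A,T,g)$ and the label is $(A,T,g(X^{(T)}))$, with the last entries omitted when $T=1$.

The labels are noiseless, so $\mathrm{EU}^\rho(n)=H(Y_0\mid X_0,D_n)$. The pair $(A,T)$ contributes $a_1$ at $n=0$ and nothing afterwards. The last entry contributes $\sum_{t\ge2}\pi_tG_{t,m_t}(n)\log q_t$. The total is the right side of (3). $\square$

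Thus overlap excludes positive floors and plateaus above the floor, and it imposes no further regularity. For example, every finite, positive, strictly decreasing list begins some in-distribution curve.

## 6 The Cost of a Finite Label Set

The constructions above use countably many training labels. We now allow at most $K\ge2$ training labels, arbitrary covariates and a binary target. Define

$$
\Delta_K=\sup_e\ \inf_{\text{problems}}\ \sup_{n\ge0}|\mathrm{EU}(n)-e(n)|,
$$

where $e$ ranges over all nonincreasing sequences in $[0,\log2]$.

**Theorem 4 (Approximation rate).** *For every $K\ge2$,*

$$
\frac1{10K}\le\Delta_K\le\frac7K.
$$

*The upper bound holds with finite covariate and latent spaces and noiseless labels.*

The proof is in Appendix B. The lower bound rests on the following limit on the speed of learning. Let $\beta_n$ be twice the Bayes error for predicting $Y_\star$ from $D_n$.

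**Proposition 1.** *With at most $K$ training labels, $\beta_n\ge\beta_1^{2n-1}/K^{n-1}$ for all $n\ge1$. For each $K$, some problem with $\beta_1=1$ attains equality for all $n$.*

*Proof.* Let $\theta_j(s)=p(s\mid x_\star,j)$ and

$$
p_s(z_1,\dots,z_k)=\int\theta_j(s)\prod_{i\le k}p(y_i\mid x_i,j)\,d\Pi(j),\qquad s\in\{0,1\}.
$$

Let $\ell_k$ and $U_k$ be the minimum and maximum of $p_0,p_1$ at $k$ arguments. Let $\mu$ be the product of $\rho$ and counting measure on the labels, which we take to have total mass $K$. Then $\int\ell_k\,d\mu^{\otimes k}=\beta_k/2$. Define

$$
\Gamma(j,j')=\int_{U_1>0}U_1^{-1/n}\,p(y\mid x,j)\,p(y\mid x,j')\,d\mu,\qquad d\Lambda=\theta_j(0)\theta_{j'}(1)\,d\Pi(j)\,d\Pi(j').
$$

Using $p_0p_1=\ell_1U_1$ and Jensen's inequality,

$$
\int\Gamma\,d\Lambda=\int\ell_1U_1^{1-1/n}\,d\mu\ge\int\ell_1^{2-1/n}\,d\mu\ge K\Big(\frac{\beta_1}{2K}\Big)^{2-1/n}.
$$

For each $i$ we have $U_n(z_1,\dots,z_n)\le U_1(z_i)$. Integrating over the tuples with all $U_1(z_i)>0$, we get

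$$
\int\Gamma^n\,d\Lambda=\int\ell_nU_n\prod_iU_1(z_i)^{-1/n}\,d\mu^{\otimes n}\le\beta_n/2.
$$

The mass of $\Lambda$ is at most $1/4$, so Hölder's inequality gives $(\int\Gamma\,d\Lambda)^n\le4^{1-n}\int\Gamma^n\,d\Lambda$. Combining the three bounds proves the inequality.

For equality, let $Y_\star=S$ be a fair bit and $Y=A+SX\bmod K$. Here the latent is $(S,A)$, and $A$ and $X$ are uniform on $\mathbb Z_K$, all independent. The data are independent of $S$ if all covariates coincide, and determine $S$ otherwise. So $\beta_n=K^{1-n}$. $\square$

## 7 Discussion

Young showed that epistemic uncertainty need not decrease. Theorem 1 places that example in a complete list. In a model with a likelihood the curve has at most one plateau, which starts no later than the first observation. A curve that leaves the plateau decreases at every later step and never reaches its floor. Apart from the exponential lower bound on those steps, its shape and its floor are free.

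This limits what can be learned from plotting an uncertainty estimate against sample size. By Corollary 1, observed decay is compatible with every floor below the last value, and an observed plateau is compatible with a zero floor. By Theorem 2, another second-order measure does not resolve the ambiguity in general. A plot can, however, be inconsistent with Bayesian updating: an exact plateau after a decrease at some $n\ge2$ occurs in no dominated problem.

The results concern curves averaged over the prior and the data, under a fixed sampling distribution. They do not cover single realized datasets or adaptive acquisition. For a fixed finite label set we have determined the order of the approximation error, and the exact set of curves remains open.

## Appendix A: Proof of Corollary 2

We use the theorem of Chernoff (1952): if $P_j$ and $P_{j'}$ are not mutually singular, then $C(j,j')<\infty$ and $\alpha_n(j,j')=\exp(-nC(j,j')+o(n))$. For singular pairs, $\alpha_n=0$ and $C(j,j')=\infty$.

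Put $W=w(J)=M_\infty$. Since $W$ is a function of $D_\infty$, latents with the same sampling law have the same value of $w$. Hence $C>0$. As shown in the proof of Theorem 1(i), some pair with different values of $w$ has positive overlap. Hence $C<\infty$.

*Lower bound.* Keep only a pair attaining $C$ in (2). Since $w_n(j)\to w(j)$ for each $j$, we obtain $d_{n+1}\ge\exp(-nC+o(n))$.

*Upper bound.* The variable $W$ encodes the law of $Y_\star$ given $D_\infty$, so $H(Y_\star\mid D_\infty)=H(Y_\star\mid W,D_n)$. Therefore

$$
d_{n+1}\le\mathrm{EU}(n)-\mathrm{EU}_\infty=I(Y_\star;W\mid D_n)\le H(W\mid D_n).
$$

Estimate $W$ by applying $w$ to a maximum-likelihood latent. Under $P_j$, the likelihood of $j'$ is at least that of $j$ with probability at most $\alpha_n(j,j')$. The error probability $\epsilon_n$ thus satisfies

$$
\epsilon_n\le\sum_{w(j)\ne w(j')}\alpha_n(j,j')=\exp(-nC+o(n)).
$$

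If the latent has $k$ values, Fano's inequality gives $H(W\mid D_n)\le h(\epsilon_n)+\epsilon_n\log k\le\exp(-nC+o(n))$, where $h$ is the binary entropy. $\square$

## Appendix B: Proof of Theorem 4

*Lower bound.* Take $e=(\log2,\log2,0,0,\dots)$, and suppose that a problem matches it to within $\delta=1/(10K)$. Since $\mathrm{AU}+\mathrm{EU}(1)\le\log2$, we have $\mathrm{AU}\le\delta$. Thus

$$
H(Y_\star\mid D_1)\ge\log2-\delta,\qquad H(Y_\star\mid D_2)\le2\delta.
$$

Concavity of $h$ and Pinsker's inequality give

$$
H(Y_\star\mid D_1)\le h(\beta_1/2)\le\log2-\tfrac12(1-\beta_1)^2.
$$

So $\beta_1\ge1-\sqrt{2\delta}\ge1-\sqrt{0.1}$. Also $h(p)\ge2p\log2$ on $[0,\frac12]$, so $H(Y_\star\mid D_2)\ge\beta_2\log2$. Proposition 1 now yields

$$
\frac{0.2}K=2\delta\ge\frac{(1-\sqrt{0.1})^3\log2}{K}>\frac{0.22}K,
$$

a contradiction.

*Construction for the upper bound.* The case $e(0)=0$ is trivial. Otherwise let $m=\lfloor K/2\rfloor$, and let $Y_\star=S$ be a bit of entropy $e(0)$. Draw an independent $T\in\{1,2,\dots,\infty\}$ with

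$$
\mathbb P(T>n)=\frac1m\Big\lceil\frac{m\,e(n)}{e(0)}\Big\rceil.
$$

Then $\mathbb P(T=t)=k_t/m$ for nonnegative integers $k_t$ summing to $m$. Below, $t$ ranges over the finite values with $k_t>0$. For each, choose a power of two $q_t$ with $k_t<q_t\le2k_t$.

The covariate has independent uniform components $X^{(t)}\in\mathbb F_{q_t}^t$, and $x_\star$ is one additional point. Given $T=t$, let $\Theta\in\mathbb F_{q_t}^t$ have first coordinate $S$ and independent uniform remaining coordinates. The latent is $(S,T,\Theta)$ and the training label is $(t,\langle X^{(t)},\Theta\rangle)$. When $T=\infty$, there is no $\Theta$ and the label is a blank. At most $2m\le K$ labels are used.

*When the target is revealed.* Fix $T=t$ and write $q=q_t$. If the first unit vector lies in the span of $X_1^{(t)},\dots,X_n^{(t)}$, the labels determine $S$. Otherwise some vector $v$ with $v_1=1$ is orthogonal to all of them. Translating $\Theta$ by $v$ then leaves the labels unchanged and carries its law given $S=0$ to its law given $S=1$. In this second case the labels are independent of $S$.

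A union bound over nonzero linear combinations shows that the first case has probability at most $q^{n-t}$. A union bound over $v$ shows that the second has probability at most $q^{t-1-n}$.

*Summing the errors.* The curve is exact at $n=0$. For $n\ge1$ the labels display $T$, so $\mathrm{EU}(n)/e(0)$ is the probability that $S$ is not revealed. This differs from $\mathbb P(T>n)$ by the difference of two nonnegative terms. Since $q_t>k_t$ and $q_t\ge2$, these terms are at most

$$
\sum_{t\le n}\frac{k_t}m\,q_t^{\,t-1-n}\le\frac2m\qquad\text{and}\qquad\sum_{t>n}\frac{k_t}m\,q_t^{\,n-t}\le\frac2m.
$$

Rounding adds at most $1/m$. As $m\ge K/3$, we conclude that $|\mathrm{EU}(n)-e(n)|\le3(\log2)/m<7/K$ for every $n$. $\square$
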